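# When Can an Input Model Replace Observations? A Dichotomy for Black-Box Reliability Certification with Gaussian Copula Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without a model for the inputs of a code, showing with confidence $1-\beta$ that its failure probability is below $\alpha$ takes $\log\beta/\log(1-\alpha)$ observations (Wilks' rule). Parametric input models are fitted and simulated in order to manage with fewer. We determine when this is possible, uniformly over codes and dimensions, for the Nataf model. In this model the copula is Gaussian with an unknown correlation matrix, and the marginals are unknown members of a family of laws with positive continuous densities on a common interval. If one increasing map turns all these laws into normal laws, then $O(\log^2(1/\alpha))$ observations and $O(1/\alpha)$ code calls suffice at fixed confidence. For every other family and any fixed number of calls, no adaptive procedure improves on Wilks' rule as the dimension $d$ tends to infinity, even if the correlation matrix is known to be arbitrarily close to the identity. For smooth families, such as the gamma, Weibull and Gumbel families, and unrestricted correlations, this holds up to any fixed error once $d$ is of order $n\log n+\log m$, for $n$ observations and $m$ calls. In contrast, for independent inputs from a compact analytic family with an exponential moment condition, $O(\log^2(1/\alpha)+\log d)$ observations suffice.

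*Keywords:* Reliability Analysis, Probability of Failure, Safety Margins, Nataf Model, Wilks' Rule, Minimax Testing

## 1. Introduction

Consider a deterministic black-box code $y$ with a random input $\boldsymbol X\in\mathbb R^d$ of law $\mu$. Its failure domain is $\mathcal F=\{y\le 0\}$ and its failure probability is $p_{\rm f}=\mu(\mathcal F)$. Perrin, Reygner and Chabridon [16] treat certification as a test of $p_{\rm f}\ge\alpha$ against $p_{\rm f}<\alpha$, and they separate two resources:

1. a predetermined number $n$ of observations of $\boldsymbol X$;
2. a number $m$ of code calls, which may be much larger.

When $n$ is small compared with $1/\alpha$, one of their methods fits a parametric law to the observations, simulates from it, and adds a safety margin to the resulting estimate. They report large gains on two examples with independent inputs. They leave open what happens under other assumptions on the inputs, including nonparametric ones.

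The underlying question is which input models allow code calls to stand in for observations. Three lines of work bear on it.

- Parameter uncertainty and margins are studied in [5, 7], and the effect of input tails on rare events for sums in [11]. Certification of black boxes under a known input law is studied in [1].
- Unbiased estimation of multivariate normal laws is classical [9]. Klartag and Regev [12] showed that a random subspace samples any not too small subset of the sphere accurately. Our positive result for normal marginals adapts these ideas, and is the easy half of the dichotomy.
- In sample amplification [2], one tries to enlarge a data set without being detected by a verifier who knows the true law. We borrow the idea of such a verifier and place it inside the code. Amplification is already impossible for Gaussian vectors when $n\ll d$, so its lower bounds do not separate normal marginals from the others.

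We answer the question for the Nataf model [13], the standard description of dependent inputs in structural reliability. Unknown correlations alone cost a polylogarithmic number of observations. So do unknown marginal parameters alone, for independent inputs from a regular analytic family. When both are unknown, the model is worth nothing in the worst case over codes and dimensions, unless the marginal family is a transformed normal family. We are not aware of an earlier result of this kind.

Section 2 states the results. Section 3 proves the impossibility results, which are the main contribution. Section 4 constructs decision criteria in the favorable cases. Section 5 treats the usual families, and Section 6 concludes.

*Notations.* Throughout, $\alpha,\beta\in(0,1/2]$ and $L=\log(1/\alpha)$. We write $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, TV for total variation distance, and $Qf=\int f\,dQ$. The measure $P\wedge P'$ has the smaller of the two densities. The constant $C$ may change from line to line.

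## 2. Test formalism and main results

Let $\mathcal Q$ be a family of laws on an open interval $\mathbb I$, each with a positive continuous density. If $Q\in\mathcal Q$ has distribution function $F_Q$, its *normal score* is the homeomorphism $\varphi_Q=\Phi^{-1}\circ F_Q$ from $\mathbb I$ onto $\mathbb R$.

The Nataf model $\mathcal P_d$ consists of the laws on $\mathbb I^d$ under which
$$(\varphi_{Q_1}(X_1),\dots,\varphi_{Q_d}(X_d))\sim\mathcal N(0,R)$$
for some $Q_1,\dots,Q_d\in\mathcal Q$ and some positive definite correlation matrix $R$. Let $\mathcal P_d^\kappa$ be the submodel in which $\|R-I\|\le\kappa$. Thus $\mathcal P_d^0$ describes independent inputs.

**Definition 1.** An *$(n,m)$-procedure* receives $n$ i.i.d. observations of $\boldsymbol X$ and an independent random seed. It evaluates $y$ at no more than $m$ adaptively chosen points of $\mathbb I^d$, and then declares the system safe or not. All its choices are measurable.

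- It is *valid* on $\mathcal P$ if it declares safety with probability at most $\beta$, for every measurable code and every $\mu\in\mathcal P$ such that $p_{\rm f}\ge\alpha$.
- It is *discriminating* on $\mathcal P$ if it declares safety with probability at least $1-\beta$ whenever $\mu\in\mathcal P$ and $p_{\rm f}\le\alpha/2$.
- Its *basic power* $\pi$ is the infimum over $\mu\in\mathcal P$ of the probability that it declares safe the code $y\equiv1$, which never fails.

This covers plug-in simulation, importance sampling, splitting and surrogate models, with any margin computed from the same $m$ calls. The benchmark is the following rule [18].

**Decision Criterion 1** (Wilks). *Declare the system safe if none of the $n$ observations fails.*

This rule has $\pi=1$, and it is valid without any model if $(1-\alpha)^n\le\beta$. For smaller $n$, randomizing it gives a valid rule with $\pi(1-\alpha)^n=\beta$.

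**Definition 2.** The family $\mathcal Q$ is *of normal type* if $\varphi_{Q'}\circ\varphi_Q^{-1}$ is affine for all $Q,Q'\in\mathcal Q$. Equivalently, one increasing map sends every law of $\mathcal Q$ to a normal law.

**Theorem 1** (Dichotomy).

*(i) If $\mathcal Q$ is of normal type, then for every $d$ there is a valid and discriminating procedure on $\mathcal P_d$ with*
$$n\le CL^2\log(1/\beta),\qquad m\le C\alpha^{-1}\log(1/\beta),$$
*where $C$ is universal.*

*(ii) If $\mathcal Q$ is not of normal type, then for all $n,m\ge1$ and $\kappa,\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$, every $(n,m)$-procedure valid on $\mathcal P_d^\kappa$ satisfies*
$$\pi\,(1-\alpha)^n\le\beta+\varepsilon.\tag{1}$$

Apart from $\varepsilon$, the bound (1) is attained by Wilks' rule. It passes to every larger model, including $\mathcal P_d$ and Gaussian copulas with nonparametric marginals.

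Call a family $(Q_\theta)$ *smooth* if $\theta$ ranges over a connected open subset of a Euclidean space, $(\theta,x)\mapsto F_{Q_\theta}(x)$ is $C^\infty$, and $\theta\mapsto Q_\theta$ is locally Lipschitz in total variation.

**Theorem 2** (Finite dimension). *Suppose that $\mathcal Q$ contains a smooth family that is not of normal type. Let $\varepsilon,\kappa>0$. Then (1) holds for every $(n,m)$-procedure that is valid*

*(i) on $\mathcal P_d$, if $d\ge C(n\log 2n+\log m)$, with $C=C(\mathcal Q,\varepsilon)$;*

*(ii) on $\mathcal P_d^\kappa$, if $d\ge C(n\log 2m)^{28}$, with $C=C(\mathcal Q,\varepsilon,\kappa)$.*

In (i), the number of calls may be exponential in $d$. Its proof uses nearly singular correlation matrices. Part (ii) shows that these are not the source of the phenomenon. Its exponent has not been optimized.

**Hypothesis 1** (Analytic family). *$\mathcal Q=\{Q_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^\nu$ compact. The laws $Q_\theta$, with densities $q_\theta$, are defined and distinct on a neighborhood of $\Theta$, and have nonsingular Fisher information. Each $\theta_0\in\Theta$ has a complex neighborhood to which all the functions $\theta\mapsto\log q_\theta(x)$ extend holomorphically. On it, $\Lambda(x)=\sup_\theta|\log q_\theta(x)-\log q_{\theta_0}(x)|$ satisfies $Q_{\theta_0}e^{a\Lambda}<\infty$ for some $a>0$.*

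**Theorem 3** (Independent inputs). *Under Hypothesis 1, there is a valid and discriminating procedure on $\mathcal P_d^0$ with*
$$n\le C(L^2+\log d)\log(1/\beta),\qquad m\le C\alpha^{-1}\log(1/\beta),$$
*where $C$ depends only on $\mathcal Q$.*

## 3. The case where marginals and correlations are both unknown

We build a code that fails only at points compatible with the true correlations. To reach such a point, a procedure must combine its observations linearly on the scale of the normal scores. If that scale is uncertain, the only combinations it can form are close to multiples of a single observation.

### 3.1. Rigidity of a pair of marginals

Let $Q_0,Q_1\in\mathcal Q$ have scores $\varphi_0,\varphi_1$. For $u\in\mathbb R^n$ and $x\in\mathbb I^n$, set
$$e_u(x)=\inf_{x'\in\mathbb I}\ \max_{b\in\{0,1\}}\Big|\varphi_b(x')-\sum_{i=1}^nu_i\varphi_b(x_i)\Big|.$$
Let $\mathcal U_\eta$ be the compact set of vectors $u$ with $1/2\le|u|\le2$ that are at distance at least $\eta$ from every coordinate axis. The pair is *$(\eta,\delta,c)$-rigid* if
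$$(Q_0^{\otimes n}\wedge Q_1^{\otimes n})\{e_u\ge\delta\}\ge c\qquad\text{for all }u\in\mathcal U_\eta .$$

The next statement is a stability version of the uniqueness theorem for quasi-arithmetic means [10, Chapter III].

**Proposition 1** (see Appendix A.1 for the proof). *Let $0<\eta\le1/10$. If $\mathcal Q$ is not of normal type, it contains an $(\eta,\delta,c)$-rigid pair for some $\delta,c\in(0,1]$. Under the assumption of Theorem 2, one can take $c$ depending only on $\mathcal Q$, and $\delta=c\eta^2/n$.*

### 3.2. A random input law

Fix $0<\varepsilon\le1/10$ and write $d=D+k$. Set
$$\eta=\frac{\varepsilon}{5n\sqrt{2\log(2m/\varepsilon)}},\qquad K=\sqrt{2\log(2nk/\varepsilon)}.$$
Take an $(\eta,\delta,c)$-rigid pair, and put $\omega=\min(\eta,\delta\sqrt c/10)$. We assume throughout that
$$D\ge C_\varepsilon\, n\log 2n,\tag{2}$$
for a sufficiently large constant $C_\varepsilon$.

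Draw independent fair bits $b_1,\dots,b_D$. Independently, draw a $k\times D$ matrix $O$ whose rows are independent uniform unit vectors. Let $\gamma\in(0,1)$ and $\sigma=\sqrt{1-\gamma^2}$. For independent standard Gaussian vectors $Z\in\mathbb R^D$ and $\xi\in\mathbb R^k$, define
$$T=\gamma OZ+\sigma\xi,\qquad X_j=\varphi_{b_j}^{-1}(Z_j)\quad(j\le D),\qquad X_{D+l}=\varphi_0^{-1}(T_l)\quad(l\le k).$$
Given $(b,O)$, the law $\mu_{b,O}$ of $\boldsymbol X$ belongs to $\mathcal P_d$.

We denote the scores of a point of $\mathbb I^d$ by $(z,t)\in\mathbb R^D\times\mathbb R^k$. The vector $z$ depends on $b$. The scores of the $n$ observations form the columns of matrices $\mathbf Z$ and $\mathbf T=\gamma O\mathbf Z+\sigma\boldsymbol\xi$. Let $\mathbf Z_i$ be the $i$-th column of $\mathbf Z$, let $P$ be the orthogonal projection onto the range of $\mathbf Z$, and put $P^\perp=I-P$.

For $D\ge n$, the singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt n+x$ of $\sqrt D$, except with probability $2e^{-x^2/2}$ [6]. By (2), the event
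$$\mathcal E=\{\text{all singular values of }\mathbf Z/\sqrt D\text{ lie in }[0.9,1.1]\}$$
has probability at least $1-\varepsilon$. We also set $\mathcal A=\{z:0.9\le|z|/\sqrt D\le1.1\}$.

Fix a procedure and run it on the code $y\equiv1$. In this section, the *calls* are the points evaluated during this run. They depend only on the observations and the seed. Probabilities include the draw of $(b,O)$ unless stated otherwise.

**Definition 3.** A *gate* is a set $\mathcal G_O\subset\mathbb R^D\times\mathbb R^k$, depending on $O$, such that:

- (G1) with probability at least $1-\varepsilon$ over $O$, we have $\mathbb P((Z,T)\in\mathcal G_O\mid O)\ge1-\varepsilon/n$;
- (G2) with probability at least $1-2\varepsilon$, every call with $z\in\mathcal A$ and $(z,t)\in\mathcal G_O$ satisfies $|P^\perp z|\le\omega\sqrt D$.

**Proposition 2** (see Appendix A.2 for the proof). *A gate exists in each of the following cases.*

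*(a) $k=1$ and $\sigma=\varepsilon\omega/(5Km)$.*

*(b) $\gamma\le1/2$, $k=\lceil C_1(n+\log m)/\omega^4\rceil$ and $D\ge C_2k^2n^2$, where $C_1,C_2$ depend only on $\gamma,\varepsilon$. In this case $\mu_{b,O}\in\mathcal P_d^{2\gamma}$ with probability at least $1-\varepsilon$.*

*In both cases, on $\mathcal E$, the conditional density of $\mathbf T$ given $(b,\mathbf Z)$ is at most $1$.*

### 3.3. Calls that pass the gate

We place ourselves in one of the cases of Proposition 2, and assume that
$$m\,(2K)^{nk}\,(5/\omega)^n\,e^{-cD/5}\le\varepsilon.\tag{3}$$

**Proposition 3.** *With probability at least $1-5\varepsilon$, every call with $z\in\mathcal A$ and $(z,t)\in\mathcal G_O$ satisfies*
$$\min_{i\le n,\ \pm}\ \Big|\frac z{|z|}\pm\frac{\mathbf Z_i}{|\mathbf Z_i|}\Big|\le5\eta.\tag{4}$$

**Proof.** Fix $u\in\mathcal U_\eta$, the index of a call, and the seed. For the moment, feed the procedure a fixed value in place of $\mathbf T$. The call is then a function of the samples $x^{(1)},\dots,x^{(D)}\in\mathbb I^n$ of the first $D$ inputs.

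These samples are i.i.d. with density $(f_0+f_1)/2$, where $f_b$ is the density of $Q_b^{\otimes n}$. Given them, the bits are independent, and each value of $b_j$ has probability at least
$$w(x^{(j)}),\qquad w=\frac{\min(f_0,f_1)}{f_0+f_1}.$$
If $e_u(x^{(j)})\ge\delta$, at least one value of $b_j$ gives $|z_j-(\mathbf Zu)_j|\ge\delta$. Let $N$ count the indices $j$ for which this last inequality holds. Rigidity gives $\mathbb E[w\mathbf 1_{\{e_u\ge\delta\}}]\ge c/2$, so
$$\mathbb Ee^{-N}\le\big(1-(1-e^{-1})c/2\big)^D\le e^{-0.3cD}.$$
Hence $\mathbb P(N\le cD/10)\le e^{-cD/5}$. Since $\delta\sqrt{c/10}>3\omega$, we obtain
$$\mathbb P\big(|z-\mathbf Zu|\le3\omega\sqrt D\big)\le e^{-cD/5}.$$

Now restore the true $\mathbf T$. Its entries are standard normal, so it lies in $[-K,K]^{nk}$ except with probability $\varepsilon$. On $\mathcal E$ its conditional density is at most $1$. Integrating over the cube therefore multiplies the last bound by at most $(2K)^{nk}$.

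Take a union bound over the $m$ calls and an $\omega$-net of $\mathcal U_\eta$ with at most $(5/\omega)^n$ points. By (3), outside an event of probability $3\varepsilon$, the event $\mathcal E$ holds and every call satisfies
$$|z-\mathbf Zu|>(3-1.1)\,\omega\sqrt D>\omega\sqrt D\qquad\text{for all }u\in\mathcal U_\eta .$$

Assume also that the conclusion of (G2) holds. For a call as in the statement, write $Pz=\mathbf Zu$. Then $|z-\mathbf Zu|\le\omega\sqrt D$, so $u\notin\mathcal U_\eta$. Also $0.8/1.1\le|u|\le1.1/0.9$. Thus $u$ is within $\eta$ of a coordinate axis, and $|z-a\mathbf Z_i|\le2.1\eta\sqrt D$ for some $i$ and some $a\ne0$. The inequality $\big|z/|z|-v/|v|\big|\le2|z-v|/|z|$ gives (4). $\square$

### 3.4. Construction of the failure domain

**Proposition 4.** *In the setting of Section 3.3, suppose that $\mu_{b,O}\in\mathcal P$ with probability at least $1-\varepsilon$. If the procedure is valid on $\mathcal P$, then $\pi(1-\alpha)^n\le\beta+14\varepsilon$.*

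**Proof.** We may assume $\alpha+2\varepsilon/n<1$, since otherwise $(1-\alpha)^n\le2\varepsilon$. Let $G$ be standard normal, put $\lambda=1+\varepsilon/\sqrt n$, and define $r$ by
$$\mathbb P(|G|\ge\lambda r)=\alpha+2\varepsilon/n .$$
Draw $g\sim\mathcal N(0,I_D)$ independently of everything else. In terms of scores, set
$$\mathcal F=\big\{z\in\mathcal A,\ (z,t)\in\mathcal G_O,\ |\langle g,z\rangle|\ge r|z|\big\},\qquad y_{\mathcal F}=1-\mathbf 1_{\mathcal F}.$$

*The code $y_{\mathcal F}$ is usually unsafe.* By (2), the norm of a standard Gaussian vector of $\mathbb R^D$ lies in $[\sqrt{D/\lambda},\sqrt{\lambda D}]$, except with probability $\varepsilon/n$. Suppose that $|g|$ and $|Z|$ both lie in this interval. Then $Z\in\mathcal A$, and $|\langle g,Z\rangle|\ge\lambda r|g|$ implies $|\langle g,Z\rangle|\ge r|Z|$. For such a $g$, and for $O$ as in (G1),
$$\mu_{b,O}(\mathcal F)\ge(\alpha+2\varepsilon/n)-\varepsilon/n-\varepsilon/n=\alpha .$$
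By validity, $y_{\mathcal F}$ is declared safe with overall probability at most $\beta+3\varepsilon$.

*The calls often miss $\mathcal F$.* With probability at least $\pi-6\varepsilon$, the run on $y\equiv1$ declares safety and the conclusion of Proposition 3 holds. Condition on everything except $g$, on this event.

Only calls satisfying (4) can belong to $\mathcal F$. For each of them, write $z/|z|=\pm\mathbf Z_i/|\mathbf Z_i|+v$ with $|v|\le5\eta$. By the choice of $\eta$, all these vectors satisfy $|\langle g,v\rangle|\le\varepsilon/n$, except with probability $\varepsilon$. Outside this exception, no call is in $\mathcal F$ provided that
$$|\langle g,\mathbf Z_i\rangle|/|\mathbf Z_i|<r-\varepsilon/n\qquad\text{for all }i\le n .$$

Šidák's inequality [17] states that a centered Gaussian vector falls in a symmetric box with probability at least the product of the marginal probabilities. The last event therefore has probability at least
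$$\mathbb P(|G|<r-\varepsilon/n)^n\ge\mathbb P(|G|<r)^n-\varepsilon\ge\mathbb P(|G|<\lambda r)^n-2\varepsilon\ge(1-\alpha)^n-4\varepsilon .$$
The first step uses that $|G|$ has density at most $1$. The second uses Pinsker's inequality, which gives $\mathrm{TV}(\mathcal N(0,\lambda^2I_n),\mathcal N(0,I_n))\le\sqrt n(\lambda-1)=\varepsilon$.

If no call is in $\mathcal F$, the runs on $y\equiv1$ and on $y_{\mathcal F}$ coincide. So $y_{\mathcal F}$ is declared safe with probability at least $\pi(1-\alpha)^n-11\varepsilon$. Comparing the two bounds proves the claim. $\square$

**Proof of Theorems 1(ii) and 2.** It suffices to obtain (1) with $14\varepsilon$ in place of $\varepsilon$.

For Theorem 1(ii), take the rigid pair of Proposition 1 and the gate of Proposition 2(b), with $\gamma=\min(\kappa,1)/2$. Conditions (2) and (3) hold for all $D\ge Ck^2n^2/c$, with $C=C(\kappa,\varepsilon)$. Proposition 4 then applies with $\mathcal P=\mathcal P_d^\kappa$.

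In Theorem 2, the constant $c$ depends only on $\mathcal Q$, and $1/\omega\le Cn^3\log2m$. Hence $k\le Cn^{13}(\log2m)^5$ in the preceding argument, which gives part (ii).

For part (i), use Proposition 2(a), so that $D=d-1$. Condition (3) holds once
$$D\ge C\,(n\log2n+n\log\log3m+\log m).$$
Since $n\log\log3m\le n\log n+\log3m$, the stated bound on $d$ suffices. $\square$

## 4. The cases where the model replaces observations

### 4.1. A decision criterion with a fixed margin

A *resampler* maps $n_0$ observations and a seed to a law $\widehat\mu$ on $\mathbb I^d$, without using the code. We call it *accurate* on $\mathcal P$ if
$$\mathbb E\big(\widehat\mu(\mathcal F)-\mu(\mathcal F)\big)^2\le\alpha^2/128\tag{5}$$
for every $\mu\in\mathcal P$ and every measurable $\mathcal F$ with $\mu(\mathcal F)\in\{\alpha/2,\alpha\}$.

**Decision Criterion 2.** *Use $B=\lceil8\log(1/\beta)\rceil$ independent batches of $n_0$ observations. For each batch, evaluate the code at $m_0=\lceil256/\alpha\rceil$ independent draws from $\widehat\mu$, and let $\widehat P$ be the fraction of failures. Declare the system safe if $\widehat P+\alpha/4<\alpha$ in more than half of the batches.*

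**Proposition 5.** *With an accurate resampler, Decision Criterion 2 is valid and discriminating.*

**Proof.** The estimates increase with $\mathcal F$, and $\mu$ has no atoms. By shrinking or enlarging $\mathcal F$, we may assume $p_{\rm f}\in\{\alpha/2,\alpha\}$. Then $\mathbb E\widehat\mu(\mathcal F)\le2\alpha$, and
$$\mathbb E(\widehat P-p_{\rm f})^2\le\alpha^2/128+2\alpha/m_0\le\alpha^2/64 .$$
Each batch is therefore wrong with probability at most $1/4$. By Hoeffding's inequality, the decision is wrong with probability at most $e^{-B/8}\le\beta$. $\square$

### 4.2. Families of normal type

Let $h=\varphi_Q$ for one fixed $Q\in\mathcal Q$, applied coordinatewise. Define $\widehat\mu$ as the conditional law, given the observations, of
$$h^{-1}\Big(\sum_{i=1}^{n_0}U_i\,h(\boldsymbol X_i)\Big),\qquad U\text{ uniform on }\Big\{u:\ \sum_iu_i=1,\ |u|=1\Big\}.$$

**Proposition 6** (see Appendix A.3 for the proof). *If $\mathcal Q$ is of normal type, this resampler is accurate on $\mathcal P_d$ for $n_0\ge CL^2$, with $C$ universal.*

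With Proposition 5, this proves Theorem 1(i). The map $h$ may differ from one coordinate to another, so arbitrary *known* marginals are also covered.

### 4.3. Independent inputs from an analytic family

The fitted density $q_{\widehat\theta}$ is biased, and its bias accumulates over the $d$ inputs. We replace it with a random probability measure whose bias is exponentially small in $n_0$. The construction combines a Bernoulli factory [14] with the Poisson estimator (see [3]).

**Proposition 7** (see Appendix A.4 for the proof). *Under Hypothesis 1, there is an accurate resampler on $\mathcal P_d^0$ for $n_0\ge C(L^2+\log d)$, with $C$ depending only on $\mathcal Q$.*

With Proposition 5, this proves Theorem 3.

**Remark 4.3.1.** The term $L^2$ cannot be improved in general. Exponential laws with rates $1$ and $1+(\log2)/L$ give the set $(L,\infty)$ the probabilities $\alpha$ and $\alpha/2$. Their Kullback–Leibler divergence is $O(L^{-2})$. For $\beta\le1/4$, discriminating between them takes at least a constant times $L^2$ observations.

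## 5. Applications

The normal and lognormal families are of normal type. For other families, there is a simple test. Since $\log\Phi(-x)\sim-x^2/2$, if $\varphi_1\circ\varphi_0^{-1}$ is affine with slope $a$, then
$$\frac{\log F_{Q_1}}{\log F_{Q_0}}\to a^2\ \text{ at the left end of }\mathbb I,\qquad\frac{\log(1-F_{Q_1})}{\log(1-F_{Q_0})}\to a^2\ \text{ at the right end.}$$
Exactly one of these two limits equals $1$ when we change the scale of an exponential, gamma or Weibull law. The same happens when we change the location of a Gumbel law, one parameter of a beta law, or the positive shape of a generalized Pareto law. All these families are smooth, so Theorem 2 applies to them.

Hypothesis 1 holds on compact subsets of the interior of the natural parameter space of a minimal exponential family. It also holds for generalized Pareto laws with positive shape, for which $\Lambda(x)\le C(1+\log(1+x))$. It fails for the Weibull family with unknown shape.

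| Marginal family | Known marginals, unknown $R$ | Unknown marginals, $R=I$ | Both unknown, $d\to\infty$ |
|---|---|---|---|
| Normal, lognormal | $O(L^2)$ | $O(L^2)$ | $O(L^2)$ |
| Exponential, gamma, beta, generalized Pareto with positive shape | $O(L^2)$ | $O(L^2+\log d)$ | $\log\beta/\log(1-\alpha)$ |
| Two-parameter Weibull or Gumbel | $O(L^2)$ | not covered by Theorem 3 | $\log\beta/\log(1-\alpha)$ |

Table 1: Number of observations at fixed $\beta$. The $O(\cdot)$ entries are sufficient for a valid and discriminating procedure with $O(1/\alpha)$ calls. The Wilks entries are necessary and sufficient for a valid procedure with $\pi=1$ in every dimension, for any fixed $m\ge n$. In the second row, the parameters range over a compact box with nonempty interior.

Lognormal and gamma marginals can be hard to tell apart on data. For this problem, they lead to sample sizes that are exponentially far apart.

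## 6. Conclusions and prospect

Under the Nataf model, code calls can replace observations uniformly over codes and dimensions exactly when the marginal family is of normal type. For any other family, the zero-failure rule that ignores the model is minimax optimal in that limit. A margin that certifies with fewer observations must then rely on a bound on the dimension, on further knowledge of the input law, or on information about the code.

The lower bounds are worst-case statements. They do not contradict the gains observed in [16] for a few independent inputs, and they do not apply to an analyst who knows $\mathcal F$ completely. Our constants have not been optimized for practical use.

Three questions remain open. The first is whether monotonicity of the code changes the dichotomy, since our hard codes are not monotone. The second is the smallest dimension at which (1) holds for well-conditioned correlations. The third is which copulas other than the Gaussian one admit a favorable marginal family.

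## A. Proofs

### A.1. Proof of Proposition 1

For $n=1$ the set $\mathcal U_\eta$ is empty, and there is nothing to prove. Otherwise, let $u\in\mathcal U_\eta$.

We can split the indices into two groups on which $u$ has norms $s_1,s_2\ge\eta/2$. If some $|u_i|\ge\eta/2$, take this index alone as the first group. If not, add indices until the norm first reaches $\eta/2$.

Put $\psi=\varphi_1\circ\varphi_0^{-1}$ and $\zeta_i=\varphi_0(x_i)$. Let $W_1,W_2$ be the sums of $u_i\zeta_i$ over the two groups, and set
$$\Delta=\psi(W_1+W_2)-\sum_iu_i\psi(\zeta_i).$$
Take two versions of the variables in each group. The alternating sum of the four resulting values of $\Delta$ equals
$$\psi(W_1+W_2)-\psi(W_1'+W_2)-\psi(W_1+W_2')+\psi(W_1'+W_2').\tag{A.1}$$

*General case.* Choose a pair for which $\psi$ is not affine. The quantity $e_u(x)$ is the distance, in the maximum norm, from the point $(\sum u_i\zeta_i,\sum u_i\psi(\zeta_i))$ to the closed graph of $\psi$. It is continuous in $(u,x)$, and it vanishes only when $\Delta=0$.

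If $e_u$ vanished identically, then (A.1) would vanish for all real arguments, and the continuous function $\psi$ would be affine. The measure $Q_0^{\otimes n}\wedge Q_1^{\otimes n}$ has a positive density. Therefore
$$u\mapsto\int\min(1,e_u)\,d(Q_0^{\otimes n}\wedge Q_1^{\otimes n})$$
is positive and continuous on $\mathcal U_\eta$. If its minimum is $2c$, the pair is $(\eta,c,c)$-rigid.

*Smooth case.* Join two laws whose scores are not affinely related by a smooth path $(Q_s)$, with scores $\varphi_s$. Suppose that $\partial_s\varphi_s$ were an affine function of $\varphi_s$ for every $s$. Then $\partial_s\log\varphi_s'(x)$ would not depend on $x$, and all the scores would be affinely related.

After shifting the origin of the path, we thus have $\psi_h=\varphi_h\circ\varphi_0^{-1}$ with $v=\partial_h\psi_h|_{h=0}$ not affine. Since $\psi_h''=hv''+O(h^2)$ locally uniformly, there are $z_0\in\mathbb R$ and $\ell,c_1>0$ such that, for all small $h>0$,
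$$|\psi_h''|\ge c_1h\quad\text{and}\quad0<\psi_h'\le2\qquad\text{on }[z_0-9\ell,z_0+9\ell].$$

Use the pair $(Q_0,Q_h)$. Under $Q_0^{\otimes n}$, the $\zeta_i$ are independent standard normal. Take the two versions of each group independent, and put $w_j=z_0s_j^2/|u|^2$. Then $w_1+w_2=z_0$ and $|w_j/s_j|\le2|z_0|$. Hence the event
$$W_j-w_j\in[\ell s_j,2\ell s_j],\qquad W_j'-w_j\in[-2\ell s_j,-\ell s_j]\qquad(j=1,2)$$
has probability at least some $c_2>0$ that depends only on $z_0$ and $\ell$.

On this event, the four arguments in (A.1) are within $8\ell$ of $z_0$. Writing (A.1) as a double integral of $\psi_h''$ shows that its modulus is at least $c_1h\ell^2\eta^2$. The four configurations have the same law. With $\delta=c_1h\ell^2\eta^2/12$, it follows that
$$Q_0^{\otimes n}\big\{|\Delta|\ge3\delta,\ |W_1+W_2-z_0|\le8\ell\big\}\ge c_2/4 .$$

For small $h$ we have $\delta\le\ell$, and this last event implies $e_u\ge\delta$. Indeed, $|\varphi_0(x')-W_1-W_2|<\delta$ gives $|\varphi_h(x')-\psi_h(W_1+W_2)|<2\delta$. Hence $\varphi_h(x')$ is more than $\delta$ away from $\sum_iu_i\varphi_h(x_i)$.

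Finally, $\mathrm{TV}(Q_0^{\otimes n},Q_h^{\otimes n})\le Cnh\le c_2/8$ for $h=c_3/n$ with $c_3$ small. The pair is then $(\eta,\delta,c_2/8)$-rigid. Decreasing the constants gives the statement. $\square$

### A.2. Proof of Proposition 2

Let $o$ be a uniform unit vector of $\mathbb R^N$. We use three facts.

- For $j\le N-2$, its first $j$ coordinates have a density bounded by $(N/2\pi)^{j/2}$.
- We have $\mathbb Ee^{xo_1}\le e^{x^2/(2N)}$ for all real $x$.
- The first $j$ coordinates of $\sqrt N\,o$ are within $Cj/N$ of $\mathcal N(0,I_j)$ in total variation [8].

Condition on $b,\mathbf Z,\boldsymbol\xi$, the seed, and $OP$. These determine all the calls. The rows of $OP^\perp$ remain independent, with known norms at most $1$, and with directions uniform in the $(D-n)$-dimensional range of $P^\perp$.

*Case (a).* Let $o$ be the single row of $O$, and take
$$\mathcal G_O=\{|t-\gamma\langle o,z\rangle|\le K\sigma\}.$$
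Property (G1) follows from $\mathbb P(|\xi|>K)\le\varepsilon/n$.

By Markov's inequality and (2), $\mathbb P(|P^\perp o|<1/2)\le4n/(3D)\le\varepsilon$. Suppose that $|P^\perp o|\ge1/2$, and consider a call with $|P^\perp z|>\omega\sqrt D$. The conditional density of $\langle o,z\rangle$ is at most $2/\omega$. Since $\gamma\ge0.9$, the call passes the gate with probability at most $4K\sigma/(\gamma\omega)\le\varepsilon/m$. This proves (G2).

On $\mathcal E$, the conditional density of $\gamma\mathbf Z^\top o$ given $(b,\mathbf Z)$ is at most
$$(D/2\pi)^{n/2}\,(0.81\sqrt D)^{-n}\le1 .$$
Adding independent noise preserves this bound.

*Case (b).* The density of $\mathbf T$ is at most $(2\pi\sigma^2)^{-nk/2}\le1$. Next, $\mathbb E\|OO^\top-I\|_{\rm F}^2\le k^2/D$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. So, with probability at least $1-\varepsilon$,
$$\|R-I\|\le\gamma\|O\|+\gamma^2\|OO^\top-I\|\le2\gamma .$$

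Put $\tau=\omega^2/10$ and
$$\mathcal G_O=\big\{t\ne0,\ \langle t,Oz\rangle\ge\gamma(1-\tau)\sqrt{k/D}\,|t|\,|z|\big\}.$$

We first make a Gaussian replacement. Given $(b,\mathbf Z)$, the rows of $O\mathbf Z$ are independent. Each is distributed as $\Sigma^{1/2}$ times the first $n$ coordinates of $\sqrt D\,o$, where $\Sigma=\mathbf Z^\top\mathbf Z/D$. We have $\mathbb E\|\Sigma-I\|_{\rm F}\le2n/\sqrt D$, and Pinsker's inequality gives
$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le C\|\Sigma-I\|_{\rm F}.$$
At a total variation cost of $Ckn/\sqrt D$, we may therefore replace $O\mathbf Z$ by a standard Gaussian matrix $\mathbf V$ independent of $b,\mathbf Z,\boldsymbol\xi$ and the seed.

For (G1), make this replacement for a single observation. The variables $\langle T,V\rangle/k$, $|T|^2/k$ and $|Z|^2/D$ have means $\gamma,1,1$ and variances at most $2/k$. By Chebyshev's inequality, for large $C_1$ and $C_2$,
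$$\mathbb P((Z,T)\notin\mathcal G_O)\le\frac C{\gamma^2\tau^2k}+\frac{Ck}{\sqrt D}\le\frac{\varepsilon^2}n .$$
Markov's inequality over $O$ gives (G1).

For (G2), consider a call with $t\neq0$. Write $a=t/|t|$, $Pz=\mathbf Zu$ and $\Xi=O\mathbf Z-\gamma\mathbf T$. Then
$$\langle a,Oz\rangle=\gamma\langle a,\mathbf Tu\rangle+\langle a,\Xi u\rangle+\langle a,OP^\perp z\rangle.\tag{A.2}$$

The first two terms depend on $O$ only through $O\mathbf Z$. We bound them after the replacement, whose cost is at most $\varepsilon$. The matrix $\mathbf T$ is now standard Gaussian. The matrix $\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries, and it is independent of $b,\mathbf Z,\mathbf T$ and the seed, which together determine $a$ and $u$. By the singular value bound, except with probability $\varepsilon/2$,
$$\|\mathbf T\|\le(1+\tau)\sqrt k,\qquad|u|\le(1+\tau)|Pz|/\sqrt D\quad\text{for every call.}$$
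On this event, the second term of (A.2) is conditionally centered Gaussian with variance at most $2|z|^2/D$.

Under the original law, the third term is conditionally sub-Gaussian with variance proxy $|z|^2/(D-n)\le2|z|^2/D$.

Except with probability $\varepsilon/2$, the second and third terms are thus each at most $2\sqrt{\log(4m/\varepsilon)}\,|z|/\sqrt D$ for all calls. For large $C_1$, we conclude that, with probability at least $1-2\varepsilon$, all calls with $t\ne0$ satisfy
$$\langle a,Oz\rangle\le\gamma\sqrt{k/D}\,\big((1+\tau)^2|Pz|+\tau|z|\big).$$
A call in the gate must then have $|Pz|\ge(1-4\tau)|z|$. If also $z\in\mathcal A$, then $|P^\perp z|^2\le8\tau|z|^2\le\omega^2D$. $\square$

### A.3. Proof of Proposition 6

Write $n$ for $n_0$, and put $p=\mu(\mathcal F)$ and $\ell=1+\log(1/p)$. The vector $h(\boldsymbol X)$ is an affine image of a standard Gaussian vector. For fixed $u$ in the support of $U$, the resampled point has law $\mu$. For two such vectors $u,u'$, the underlying standard Gaussian vectors have correlation $\langle u,u'\rangle$.

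Let $w_j\ge0$ be the squared norm of the degree-$j$ Hermite component of the failure indicator, viewed as a function of the standard Gaussian vector. Then $w_0=p^2$, and
$$\mathbb E\widehat\mu(\mathcal F)=p,\qquad\operatorname{Var}\widehat\mu(\mathcal F)=\mathbb E\sum_{j\ge1}w_j\rho^j,\qquad\rho=\langle U,U'\rangle,$$
where $U'$ is an independent copy of $U$. Here $\rho=1/n+(1-1/n)o_1$, with $o$ a uniform unit vector of $\mathbb R^{n-1}$. So $\mathbb E\rho=1/n$, and $\sqrt n\rho$ has uniformly sub-Gaussian tails.

Nelson's hypercontractive inequality [15] gives
$$\sum_jw_jr^j\le p^{2/(1+r)}\le p^2e^{2r\ell}\qquad(0\le r\le1).$$
Taking $r=1/\ell$ gives $w_1\le e^2p^2\ell$. Taking $r=\max(|\rho|,1/\ell)$ gives
$$\sum_{j\ge2}w_j|\rho|^j\le e^2p^2\ell^2\rho^2e^{2\ell|\rho|}.$$
For $n\ge\ell^2$, we obtain $\operatorname{Var}\widehat\mu(\mathcal F)\le Cp^2\ell^2/n$. This yields (5). $\square$

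### A.4. Proof of Proposition 7

Write $n$ for $n_0$. Constants depend only on $\mathcal Q$, and $\epsilon_n$ denotes a quantity of the form $Ce^{-cn}$. Steps 1 to 4 concern one input, with true law $Q=Q_\theta$.

*Step 1: local coordinates.* Fix $\theta_0\in\Theta$. By the Schwarz lemma, shrinking the complex neighborhood multiplies $\Lambda$ by an arbitrarily small factor. We may therefore assume that $H=2^\nu\Lambda$ satisfies $Q_{\theta_0}e^{100H}\le2$.

For a Borel set $B$, the function $\theta\mapsto Q_\theta(B)$ is holomorphic near $\theta_0$. As $B$ varies, the gradients at $\theta_0$ span $\mathbb R^\nu$, because the Fisher information is nonsingular. Choose $B_1,\dots,B_\nu$ with independent gradients, and set
$$\zeta_l=3^J\big(Q_\theta(B_l)-Q_{\theta_0}(B_l)\big).$$
For a large integer $J$, the inverse map $\zeta\mapsto\theta$ is holomorphic near the closed polydisc of radius $2$. Let $\mathcal V(\theta_0)$ be the image of $(-1/2,1/2)^\nu$ under this map. On $\mathcal V(\theta_0)$, Cauchy's estimates give
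$$\log\frac{q_\theta(x)}{q_{\theta_0}(x)}=\sum_{a\in\mathbb N^\nu}c_a(x)\zeta^a,\qquad|c_a(x)|\le2^{-|a|}\Lambda(x),$$
where $|a|=a_1+\dots+a_\nu$.

Finitely many sets $\mathcal V(\theta_0)$ cover $\Theta$. From half of the observations, we can select one that contains $\theta$, except with probability $\epsilon_n$. Indeed, by compactness and identifiability, closeness in Kolmogorov distance implies closeness of parameters, uniformly on $\Theta$. It then suffices to use a Lebesgue number of the cover and the Dvoretzky–Kiefer–Wolfowitz inequality. We condition on a successful selection.

*Step 2: an unbiased log-likelihood.* Nacu and Peres [14, Theorem 1] prove the following. For each $\epsilon>0$, a coin of bias $2p$ can be simulated exactly from coins of unknown bias $p\le1/2-\epsilon$. The number of tosses has an exponential tail, uniformly in $p$.

For $|x|\le1/8$, this lets us turn the bias $1/2+x$ into $1/2+3x$. To do so, thin by $3/4$, double, complement, double, and complement.

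Mix the indicator of $B_l$ evenly with a coin of known bias $1-Q_{\theta_0}(B_l)$, and apply this operation $J$ times. We obtain a random sign with mean $\zeta_l$, and the number of observations used has a uniform exponential tail.

Draw $A\in\mathbb N^\nu$ with $\mathbb P(A=a)=2^{-\nu-|a|}$. Let $S$ be a product of independent signs, with $A_l$ factors of mean $\zeta_l$ for each $l$. The random function $Y(x)=2^{\nu+|A|}c_A(x)S$ satisfies
$$|Y|\le H,\qquad\mathbb EY(x)=\log\frac{q_\theta(x)}{q_{\theta_0}(x)},$$
and its cost again has a uniform exponential tail.

*Step 3: a random probability measure.* Let $\lambda$ be a small constant times $n$. We may assume $\lambda\ge\max(1,L^2)$. Draw $N\sim\mathrm{Poisson}(\lambda)$ and independent copies $Y_i$ of $Y$, imagining for now an unlimited supply of observations. Set
$$W(x)=\prod_{i\le N}\big(1+Y_i(x)/\lambda\big).$$
The Poisson generating function gives
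$$\mathbb EW=\frac{q_\theta}{q_{\theta_0}},\qquad\mathbb E[W(x)W(x')]=\mathbb EW(x)\,\mathbb EW(x')\,e^{\mathbb E[Y(x)Y(x')]/\lambda}.\tag{A.3}$$

Put $\mathcal C=\{H\le\lambda/2\}$ and $\mathcal B=\{H\le1/20\}$, so that $Q_{\theta_0}(\mathcal B)\ge0.98$. Define the signed measure of total mass one
$$\widetilde M=W\mathbf 1_{\mathcal C}\,Q_{\theta_0}+\Big(1-\int_{\mathcal C}W\,dQ_{\theta_0}\Big)\,Q_{\theta_0}(\cdot\mid\mathcal B).$$
If $N\le2\lambda$, then $0\le W\le e^{2H}$ on $\mathcal C$, and $W\ge0.9$ on $\mathcal B$. Moreover, $\int_{\mathcal C}W\,dQ_{\theta_0}\le2^{1/50}<1.02$. So $\widetilde M$ is then a probability measure.

Output $M=\widetilde M$ if $N\le2\lambda$ and the remaining half of the observations suffices. Otherwise output $M=Q_{\theta_0}$. Chernoff's bound gives $\mathbb P(M\ne\widetilde M)\le\epsilon_n$.

Let $0\le f\le1$, and put $\bar f=Q_{\theta_0}(f\mid\mathcal B)$. Then
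$$\widetilde Mf=\bar f+\int_{\mathcal C}(f-\bar f)W\,dQ_{\theta_0}.$$
Since $Qe^{99H}\le2$, we have $Q(\mathcal C^c)\le\epsilon_n$. Both $\mathbb E\widetilde Mf$ and $\mathbb EMf$ are thus within $\epsilon_n$ of $Qf$. By (A.3) and the inequality $|e^x-1|\le|x|e^{|x|}$,
$$\operatorname{Var}\widetilde Mf\le\frac1\lambda\Big(\int|f-\bar f|\,w\,dQ\Big)^2,\qquad w=He^{H^2/(2\lambda)}\mathbf 1_{\mathcal C}\le He^{H/4}.\tag{A.4}$$

*Step 4: a one-dimensional norm inequality.* Suppose now that $\alpha\le f\le1$. Put $g=f/Qf\le1/\alpha$ and $E=Q(g\log g)\le L$. Since $|\bar f-Qf|\le2Q|f-Qf|$, the integral in (A.4) is at most $C\,Qf\int|g-1|(1+w)\,dQ$. We claim that
$$\int|g-1|(1+w)\,dQ\le C\sqrt{LE}.\tag{A.5}$$
This is a weighted Pinsker inequality in the spirit of [4].

To prove it, let $\chi(s)=s\log s-s+1$, so that $Q\chi(g)=E$ and $\chi(s)\ge(s-1)^2/(2(1+s))$.

- On $\{g\le e^{2+H}\}$, the Cauchy–Schwarz inequality bounds the integral by $\big(2E\int(1+w)^2(1+e^{2+H})\,dQ\big)^{1/2}\le C\sqrt E$.
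- On the complement, $H\le L\le\sqrt\lambda$. Hence $1+w\le1+2H\le2\log g$. Also $g\log g\le2\chi(g)$, because $\log g\ge2$. This part is at most $4E\le4\sqrt{LE}$.

This proves (A.5). Therefore
$$\mathbb E(Mf)^2\le(Qf)^2(1+sE)+\epsilon_n,\qquad s=CL/n\le1 .$$
Jensen's inequality gives $Qg^{1+s}\ge e^{sE}$, so $\|g\|_{L^{1+s}(Q)}^2\ge1+sE$. We conclude that
$$\mathbb E(Mf)^2\le(1+\epsilon_n/\alpha^2)\,\|f\|_{L^{1+s}(Q)}^2\qquad\text{whenever }\alpha\le f\le1.\tag{A.6}$$
After enlarging $\epsilon_n$, both (A.6) and the bias bound hold without conditioning on Step 1.

*Step 5: products.* Let $\widehat\mu=M_1\otimes\dots\otimes M_d$, where $M_j$ is built from the $j$-th coordinates of the observations and an independent seed. The factors are independent.

Let $f:\mathbb I^d\to[\alpha,1]$, and condition on $M_1,\dots,M_{d-1}$. Minkowski's inequality and (A.6) give
$$\mathbb E\big[(\widehat\mu f)^2\mid M_1,\dots,M_{d-1}\big]\le(1+\epsilon_n/\alpha^2)\big((M_1\otimes\dots\otimes M_{d-1})f'\big)^2,$$
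where $f'$ is the $L^{1+s}$ norm of $f$ in its last variable, under the last marginal of $\mu$. The function $f'$ still takes values in $[\alpha,1]$. By induction, and by summing the biases,
$$\mathbb E(\widehat\mu f)^2\le e^{d\epsilon_n/\alpha^2}\|f\|^2_{L^{1+s}(\mu)},\qquad|\mathbb E\widehat\mu f-\mu f|\le d\epsilon_n .$$

Take $f=\alpha+(1-\alpha)\mathbf 1_{\mathcal F}$ with $\mu(\mathcal F)\le\alpha$. Then $\alpha\le\mu f\le2\alpha$ and $\|f\|_{L^{1+s}(\mu)}\le e^{sL}\mu f$. Hence
$$(1-\alpha)^2\,\mathbb E\big(\widehat\mu(\mathcal F)-\mu(\mathcal F)\big)^2\le4\alpha^2\big(e^{CL^2/n+d\epsilon_n/\alpha^2}-1\big)+4\alpha d\epsilon_n .$$
For $n\ge C(L^2+\log d)$ with $C$ large enough, the right-hand side is at most $\alpha^2/512$. Since $\alpha\le1/2$, this gives (5). $\square$
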